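# Graph Learning Under Laplacian-Related Constraints Without Sparsity or Eigenvalue Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of a $p\times p$ Gaussian precision matrix with non-positive off-diagonal entries (total positivity) from $n$ samples. Penalized likelihood is known to achieve squared Frobenius error of order $(p+s)\ln p/n$ when the matrix is well conditioned and has $s$ nonzero off-diagonal entries. We construct an estimator whose normalized squared error is at most a constant times the ideal risk $\sum_{i,j}\min\{\rho_{ij}^2,\ln p/n\}$, where the $\rho_{ij}$ are the partial correlations. The bound holds once $n$ exceeds a constant multiple of $\ln p$. It needs no sparsity, eigenvalue or signal-strength condition, and it covers singular Laplacians with any number of unknown components. We give a matching lower bound and show that the result is false without total positivity. The estimator takes exponential time in general, but a polynomial-time version suffices for bounded-degree and vertex-transitive graphs. Under the bipartite planted clique conjecture, no polynomial-time estimator attains the bound on all graphs.

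## I. Introduction

The precision matrix $\Omega$ of a Gaussian vector $x\in\mathbb R^p$ determines its conditional independence graph. When all partial correlations are non-negative, $\Omega$ has non-positive off-diagonal entries and the model is called totally positive [2], [3]. Graph Laplacians have this sign pattern, which makes such models a natural basis for graph learning [4].

Tugnait [1] analyzed the log-sum penalized likelihood under this sign constraint. Suppose that $\Omega$ has $s$ nonzero off-diagonal entries, that the spectrum of $\Sigma=\Omega^{-1}$ lies in a fixed interval $[\beta_{\min},\beta_{\max}]$, and that
$$r_n=\sqrt{(p+s)\ln p/n}\to0 .$$
Theorem 1 of [1] gives a local minimizer within Frobenius distance $Mr_n$ of $\Omega$, where $M$ is proportional to $\max_i\Sigma_{ii}/\beta_{\min}^2$. This requires $n\gg(p+s)\ln p$ and, as [1] notes, excludes singular Laplacians. The bound also charges the same amount for every edge, however weak.

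For a vector observed in white noise, more is possible. Thresholding pays, for each coordinate, only the smaller of its squared size and the squared threshold [5]. We show that under total positivity a precision matrix can be estimated equally well.

### A. Our Contributions

- We prove this oracle inequality for every positive definite totally positive model and every Laplacian, with a universal constant (Theorem 1). It implies the rate of [1] without the eigenvalue assumptions or the condition $r_n\to0$. It remains informative when $s$ is of order $p^2$.
- We give a polynomial-time version whose loss factor is a graph parameter that averages at most 3 over the nodes. This version is also sparsistent (Theorem 2).
- We show that the bound is optimal in order and that it fails without the sign constraint (Theorem 3).
- Assuming the bipartite planted clique conjecture, we show that polynomial-time estimators must lose a power of $p$ on some graphs (Theorem 4).

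### B. Outline and Notation

Sec. II defines the problem and reviews earlier work. Sec. III describes the estimator, Sec. IV states the results, and Sec. V gives examples. The proofs are in four appendices.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The coordinate vectors are $e_i$, the indicator vector of a set $S$ is $\mathbf 1_S$, and $u_J$ is the restriction of $u$ to $J$. The space $\mathbb R^{-i}$ consists of the vectors in $\mathbb R^p$ whose $i$th coordinate is zero. A vector is 2-sparse if it has at most two nonzero entries. The letters $C,c$ denote positive universal constants that may change between uses. Throughout, $p\ge3$.

## II. Problem Formulation and Related Work

### A. Graphical Models and Graph Laplacians

Let $\Omega$ be symmetric, with positive diagonal and non-positive off-diagonal entries. Its edge set is $\mathcal E=\{\{i,j\}:i\ne j,\ \Omega_{ij}\ne0\}$. We write $\Omega\in\mathcal M_p$ if the block of each connected component is either positive definite or a combinatorial Laplacian (zero row sums). This class contains all positive definite totally positive precision matrices and all Laplacians without isolated nodes.

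We observe i.i.d. samples $x(1),\dots,x(n)$ from $\mathcal N(0,\Sigma)$, where $\Sigma=\Omega^\dagger$ is the pseudo-inverse.

Put $\rho_{ij}=|\Omega_{ij}|/\sqrt{\Omega_{ii}\Omega_{jj}}$, so that $\rho_{ii}=1$. Let $A$ have off-diagonal entries $\rho_{ij}$ and zero diagonal. Since $I-A\succeq0$, the Perron–Frobenius theorem gives
$$A\in\mathcal K:=\{B=B^\top:\ B_{ij}\ge0,\ B_{ii}=0,\ \|B\|\le1\}.\tag{1}$$

Fix any entrywise positive $h$ with $\Omega h\ge0$. For example, take $h=\mathbf 1$ on Laplacian blocks and solve $\Omega h=\mathbf 1$ on the other blocks. Define the *tree degree* of node $i$ by
$$\ell_i=1+\sum_{j\ne i}|\Omega_{ij}|\,h_ih_j\operatorname{Var}(x_i/h_i-x_j/h_j).$$
For a Laplacian, $\ell_i-1$ is the expected degree of $i$ in a weighted random spanning tree of its component. Appendix A verifies that
$$\ell_i\le1+\deg(i),\qquad\sum_i\ell_i\le3p .\tag{2}$$
The second bound is a form of Foster's theorem [6].

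### B. Loss and Ideal Risk

We use the scale-invariant loss and benchmark
$$\operatorname{err}(\hat\Omega,\Omega)=\sum_{i,j}\frac{(\hat\Omega_{ij}-\Omega_{ij})^2}{\Omega_{ii}\Omega_{jj}},\qquad R_n(\Omega)=\sum_{i,j}\min\Big\{\rho_{ij}^2,\frac{\ln p}{n}\Big\}.$$
Both sums include the diagonal. The ordinary Frobenius error satisfies $\|\hat\Omega-\Omega\|_F^2\le(\max_i\Omega_{ii})^2\operatorname{err}(\hat\Omega,\Omega)$. By (1), $\sum_{i,j}\rho_{ij}\le2p$, and so
$$R_n(\Omega)\le\min\Big\{\frac{(p+s)\ln p}{n},\ 2p\sqrt{\frac{\ln p}{n}}\Big\}.\tag{3}$$
Sec. V shows that $R_n$ can be much smaller than both terms.

### C. Related Work and Comparisons

One line of work assumes sparsity. The rate $r_n$ goes back to Rothman et al. [7]. Under total positivity, Ying, Cardoso and Palomar [8] attain it with a multi-stage convex method. They assume two-sided eigenvalue bounds, a minimum edge strength and $n\gtrsim(p+s)\ln p$. Sparse connected Laplacians are treated in [9], [10].

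Approximate sparsity is allowed in [11], [12], under spectral conditions. For regression, a bound by the ideal risk is known under restricted isometry [13]. Kelner, Koehler, Meka and Moitra [14] dispense with condition numbers for graph recovery in totally positive models. Their guarantees depend on the maximum degree and the weakest edge.

A second line uses only the constraints. Soloff, Guntuboyina and Jordan [15] bound the unnormalized symmetrized Stein loss of the constrained maximum likelihood estimator by a multiple of $p\sqrt{\ln p/n}$. Their constant depends on the largest correlation. They also show that this estimator does not adapt to a diagonal truth. Pavez [16] obtains the same order for connected Laplacians. The recent method of [17] sparsifies the constrained estimate, with consistency results in fixed dimension. Stein loss is more demanding than ours for ill-conditioned models, and we make no claim about it.

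To our knowledge, no earlier result gives the bound $R_n(\Omega)$ over the whole totally positive class.

Our construction borrows several ideas.

- Rescaling to an electrical network and bounding a regression norm by effective resistances comes from [14].
- The test vectors below are variants of debiasing and balancing weights [18]–[20].
- Fitting one vector to many estimated linear functionals is the principle of polyhedral estimation [21].
- The unknown noise level is handled as in [22], [23].
- The shrinkage weights are the linearized log-sum weights of [24], [1].

The new point is that the debiasing remainder can be paid once per row instead of once per entry. Its square is controlled by $\ell_i$, so (2) bounds the total on every graph.

## III. Proposed Solution

The parameters are a confidence exponent $\tau\ge1$, an integer $k\ge1$ and a number $\kappa\ge1$. Algorithm 1 consists of the following four steps.

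**Step 0 (Grounding).** Find the minimal nonempty sets $\mathcal C$ with $\sum_{j\in\mathcal C}x_j(1)=0$. If there are none, go to Step 1.

Otherwise, for each such $\mathcal C$, let $o$ be its smallest node. Let $\hat S_o$ be the mean of $x_o(t)^2$ over the first $\lfloor n/2\rfloor$ samples. Discard those samples. In the remaining ones, replace
$$x_j(t)\quad\text{by}\quad x_j(t)-x_o(t)+g_{\mathcal C}(t),\qquad j\in\mathcal C,$$
where the $g_{\mathcal C}(t)\sim\mathcal N(0,n\hat S_o)$ are independent. From now on $n$ denotes the number of retained samples.

**Step 1 (Test vectors).** Let $X$ have rows $x(t)^\top/\sqrt n$ and columns $X_j$. Set
$$\mu=40\sqrt{\tau\ln p/n},\qquad\epsilon=800\mu\sqrt\kappa .$$
Let $\mathcal B_i$ be the set of $b\in\mathbb R^{-i}$ for which some $z\in\mathbb R^n$ satisfies
$$\|z\|\le1,\qquad|b^\top a-z^\top Xa|\le\mu\|Xa\|\quad\text{for all 2-sparse }a\in\mathbb R^{-i}.\tag{4}$$
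Almost surely, $\mathcal B_i$ is a symmetric convex body in $\mathbb R^{-i}$.

For each set $J\not\ni i$ with $1\le|J|\le k$, let $\mathcal B_{iJ}$ consist of the members of $\mathcal B_i$ supported on $J$. By the usual volume bound, there is a set $\mathcal N_{iJ}\subset\mathcal B_{iJ}$ with
$$|\mathcal N_{iJ}|\le5^{|J|},\qquad\mathcal B_{iJ}\subset\mathcal N_{iJ}+\tfrac12\mathcal B_{iJ}.\tag{5}$$
For each $b\in\mathcal N_{iJ}$, choose $z_b$ satisfying (4). Make all choices for node $i$ by a measurable rule that does not use the column $X_i$.

**Step 2 (Row programs).** For $\beta\in\mathbb R^{-i}$ define the convex penalty
$$P_i(\beta)=\min_w\sum_{j\ne i}\|w_jX_i-\beta_jX_j\|,$$
where $w$ ranges over probability vectors indexed by $j\ne i$. Solve
$$\begin{aligned}\min_{\beta\in\mathbb R^{-i},\ \beta\ge0,\ \sigma}\quad&\sigma+\mu P_i(\beta)\\ \text{subject to}\quad&\|X_i-X\beta\|\le\sigma,\\ &|z_b^\top(X_i-X\beta)|\le\mu\sqrt{|J|}\,\sigma\quad(b\in\mathcal N_{iJ},\ 1\le|J|\le k).\end{aligned}\tag{6}$$
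Let $(\hat\beta_i,\hat\sigma_i)$ be any minimizer and let $v_i>0$ be the optimal value. The number $v_i$ estimates $\Omega_{ii}^{-1/2}$.

**Step 3 (Shrinkage and projection).** For $i\ne j$ set
$$\tilde A_{ij}=\min\Big\{\hat\beta_{ij}\frac{v_j}{v_i},\ \hat\beta_{ji}\frac{v_i}{v_j}\Big\},\qquad B_{ij}=\Big(\tilde A_{ij}-\frac{2\epsilon^2}{\tilde A_{ij}+\epsilon}\Big)_+ ,$$
and put $B_{ii}=0$. This is one adaptive lasso step for the penalty $2\epsilon^2\ln(1+|a|/\epsilon)$. Let $\hat A$ be the Frobenius projection of $B$ onto $\mathcal K$. Output
$$\hat\Omega_{ij}=\frac{[I-\hat A]_{ij}}{v_iv_j},\qquad\hat{\mathcal E}=\{\{i,j\}:B_{ij}>0\}.$$

The output $\hat\Omega$ is positive semi-definite and has non-positive off-diagonal entries.

Condition (4) amounts to one second-order cone constraint for each pair of nodes. For $k=1$, each $\mathcal B_{iJ}$ is a segment $[-b,b]$, and we may take $\mathcal N_{iJ}=\{\pm b/2\}$. Steps 1–3 then consist of polynomially many conic programs of polynomial size. The search in Step 0 is unnecessary if the singular components are known, as they are for a positive definite model or a connected Laplacian.

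## IV. Theoretical Analysis

**Theorem 1 (Oracle inequality).** *Let $\tau\ge1$ and $n\ge C\tau\ln p$. For every $\Omega\in\mathcal M_p$, Algorithm 1 with $k=p$ and $\kappa=1$ satisfies*
$$\operatorname{err}(\hat\Omega,\Omega)\le C\tau\sum_{i,j}\min\Big\{\rho_{ij}^2,\frac{\ln p}{n}\Big\}$$
*with probability at least $1-p^{-\tau}$.*

*Remark 1.* By (3), Theorem 1 gives
$$\|\hat\Omega-\Omega\|_F\le C\sqrt\tau\,\big(\max_i\Omega_{ii}\big)\,r_n .$$
Under the assumptions of [1], $\max_i\Omega_{ii}\le1/\beta_{\min}\le\max_i\Sigma_{ii}/\beta_{\min}^2$. Thus we recover the bound of [1, Theorem 1], up to a universal constant, for a different estimator. Our bound concerns a specified output, whereas [1] asserts that some local minimizer is accurate.

**Theorem 2 (Polynomial time and sparsistency).** *Let $\Omega\in\mathcal M_p$, $\kappa\ge\max_i\ell_i$ and $n\ge C\tau\kappa\ln p$. With probability at least $1-p^{-\tau}$, Algorithm 1 with $k=1$ has the following properties.*

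1. *$\operatorname{err}(\hat\Omega,\Omega)\le C\tau\kappa R_n(\Omega)$.*
2. *$\hat\Omega_{ij}=0$ whenever $\Omega_{ij}=0$.*
3. *$\hat{\mathcal E}\subseteq\mathcal E$, and $\hat{\mathcal E}$ contains every edge with $\rho_{ij}\ge C\sqrt{\tau\kappa\ln p/n}$.*

*Remark 2.* According to [1, Remark 1], consistency and sparsistency are compatible there only for $s=O(p)$ at best. Theorem 2 puts no bound on $s$.

**Theorem 3 (Lower bounds).**

*(a) Let $p\ge C$, let $d$ be an integer with $1\le d\le\min\{\sqrt p,\sqrt{n/\ln p}\}$, and put $r=2pd\ln p/n$. For every estimator there is a positive definite $\Omega\in\mathcal M_p$ with $R_n(\Omega)\le r$ such that $\operatorname{err}\ge cr$ with probability at least $1/2$.*

*(b) Let $n\ge3$ and $p\ge n^2$. For every estimator there is an $\Omega\succ0$, with unrestricted signs, such that $R_n(\Omega)\le5p\ln p/n$ and $\operatorname{err}\ge p/32$ with probability at least $1/3$.*

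*Remark 3.* For $p\ge n$, part (a) covers every order of magnitude that $R_n$ can take, from $p\ln p/n$ to $p\sqrt{\ln p/n}$. It is a standard type of bound (compare [11]), included for completeness. Part (b) shows that without the sign constraint, Theorem 1 fails by a factor of order $n/\ln p$.

The last result uses the *bipartite planted clique conjecture* [25, Conjecture 2.3]. Let $q$ and $N$ be polynomially related, with $m=o(\sqrt q)$ and $d=o(\sqrt N)$. Consider a $q\times N$ random bipartite graph with edge probability $1/2$, with or without a uniformly placed complete $m\times d$ subgraph. The conjecture asserts that no randomized polynomial-time test distinguishes the two cases with error probabilities tending to zero. As is customary for such reductions, we allow real arithmetic and Gaussian sampling.

**Theorem 4 (Computational barrier).** *Assume this conjecture. Let $n=g^{20}$ and $p=2g^{40}+g^{32}$, with integer $g\to\infty$. No polynomial-time estimator satisfies*
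$$\inf_{\Omega\in\mathcal M_p,\ \Omega\succ0}P\big(\operatorname{err}(\hat\Omega,\Omega)\le p^{1/50}R_n(\Omega)\big)\to1 .$$

## V. Examples

These examples are analytical. We have not optimized the constants and report no simulations.

*Chains.* Let $\Omega=L+\gamma I$, where $L$ is a weighted chain Laplacian and $\gamma\ge0$, as in the experiments of [1]. Then $\ell_i\le3$. Theorem 2 gives $\operatorname{err}=O(p\ln p/n)$ for $n\gtrsim\ln p$, uniformly in the weights and in $\gamma$, including $\gamma=0$.

*Dense rings.* Join each node of a cycle to its $d$ nearest nodes with unit weights, where $d\ge n$ is even. Let $\Omega$ be the Laplacian. Then
$$R_n\le p\ln p/n+p/d\le2p\ln p/n .$$
The first term in (3) exceeds $p$, and the second is larger than $R_n$ by a factor of order $\sqrt{n/\ln p}$. On this or any vertex-transitive graph the $\ell_i$ are equal, so (2) gives $\ell_i\le3$. The polynomial-time version therefore attains the ideal risk, even though the ratio of extreme nonzero eigenvalues diverges as $p/d\to\infty$.

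*A sparse graph on a diffuse background.* Let $s'$ count the off-diagonal entries with $\rho_{ij}>\ln p/n$. By (1), all other off-diagonal entries together contribute at most $p\ln p/n$ to $R_n$. Hence $R_n\le(2p+s')\ln p/n$. Any number of weaker edges can be present without changing the rate.

## VI. Conclusions

Total positivity alone allows a precision matrix to be estimated at its ideal thresholding risk from logarithmically many samples. This holds for dense, ill-conditioned and singular Laplacian models. Polynomial time suffices when the tree degrees are bounded and the singular components are known. Under a standard conjecture, it does not suffice in general. We leave open whether the factor $\ln p$ can be removed from the diagonal part of $R_n$, and what the exact polynomial-time rate is.

## Appendix A: Proof of Theorem 1

We prove a more general statement. If $k\kappa\ge\max_i\ell_i$ and $n\ge C\tau\ln p$, then
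$$P\big(\operatorname{err}(\hat\Omega,\Omega)\le C\tau\kappa R_n(\Omega)\big)\ge1-p^{-\tau}.\tag{7}$$
Since $\ell_i\le p$ by (2), this implies Theorem 1.

Until the last part of the proof, assume $\Omega\succ0$. Step 0 then almost surely does nothing.

Replacing $x$ by $\Gamma x$, for a positive diagonal $\Gamma$, replaces $h$ by $\Gamma h$ and $\mathcal B_i$ by $\Gamma\mathcal B_i$. The admissible test vectors are unchanged. The value $v_i$ is multiplied by $\Gamma_{ii}$ and $\hat\beta_{ij}$ by $\Gamma_{ii}/\Gamma_{jj}$. Thus $\tilde A$, $\ell_i$, the loss and $R_n$ are unchanged, and we may assume
$$\Omega=I-A\preceq2I .$$
Let $\beta_i$ be the $i$th column of $A$. The residual $\xi_i=X_i-X\beta_i$ has law $\mathcal N(0,I/n)$ and is independent of $(X_j)_{j\ne i}$. Put $\sigma_i=\|\xi_i\|$ and $\zeta_i=\xi_i/\sigma_i$.

**Lemma 1.** *The bounds (2) hold. Moreover, for each $i$ there is a probability vector $w$ with*
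$$\sum_{j\ne i}\operatorname{Var}(w_jx_i-\beta_{ij}x_j)^{1/2}\le\sqrt{\ell_i}.$$

*Proof.* Put $y_j=x_j/h_j$, $y_0=0$ and $e_0=0$. Define $c_{ij}=h_ih_j|\Omega_{ij}|$ for $i\ne j$, and $c_{i0}=h_i(\Omega h)_i\ge0$. The precision matrix of $y$ is
$$M=\sum_{0\le j<i\le p}c_{ij}(e_i-e_j)(e_i-e_j)^\top .$$
Let $r_{ij}=\operatorname{Var}(y_i-y_j)$. Each summand is $\preceq M$, so $c_{ij}r_{ij}\le1$. Also $\sum_{j<i}c_{ij}r_{ij}=\operatorname{tr}(MM^{-1})=p$. These facts give (2).

The weights $w_j=c_{ij}/h_i^2$, for $j\ne i$ including $j=0$, sum to one. With $\beta_{i0}=x_0=0$, they satisfy $w_jx_i-\beta_{ij}x_j=h_iw_j(y_i-y_j)$. By Jensen's inequality,
$$h_i\sum_jw_j\sqrt{r_{ij}}\le\Big(\sum_jc_{ij}r_{ij}\Big)^{1/2}\le\sqrt{\ell_i}.$$
Finally, move the weight $w_0$ to any other index. By the triangle inequality, this does not increase the sum. ∎

For $u\in\mathbb R^p$, let $|u|_*$ be the minimum of $\sum_l\|Xa_l\|$ over decompositions $u=\sum_la_l$ into 2-sparse vectors. For $u\in\mathbb R^{-i}$, define $|u|_{-i}$ in the same way with all $a_l\in\mathbb R^{-i}$. These are almost surely norms, and $|u|_*\le|u|_{-i}$.

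**Lemma 2.** *With probability at least $1-\frac12p^{-\tau}$, the following hold for all $i$.*

1. *$\frac12\|\Sigma^{1/2}a\|\le\|Xa\|\le2\|\Sigma^{1/2}a\|$ for all 2-sparse $a$.*
2. *$\|u\|\le6(\|Xu\|+\mu|u|_*)$ for all $u\in\mathbb R^p$.*
3. *$|\sigma_i-1|\le\mu$.*
4. *$|\zeta_i^\top z_b|\le\mu\sqrt{|J|}$ for all $J$ and all $b\in\mathcal N_{iJ}$.*
5. *$|\zeta_i^\top Xu|\le\frac\mu2|u|_{-i}$ for all $u\in\mathbb R^{-i}$.*

*Proof.* Apply the standard singular value bounds for an $n\times2$ Gaussian matrix to each pair of nodes. They show that item 1 fails with probability at most $p^2e^{-cn}$.

For item 2 we use [26, Theorem 1]. It states that if $Z\in\mathbb R^{n\times q}$ has i.i.d. $\mathcal N(0,\Psi)$ rows with $\Psi_{jj}\le1$, then with probability at least $1-Ce^{-cn}$,
$$\|Zy\|/\sqrt n\ge\tfrac14\|\Psi^{1/2}y\|-9\sqrt{\ln q/n}\,\|y\|_1\quad\text{for all }y .$$
The covariance $\Psi$ may be singular.

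For each pair $\{j,l\}$, take two uncorrelated unit-variance variables that span the same space as $x_j,x_l$. Apply the theorem to these $q=p(p-1)$ variables. For 2-sparse $a$, the variable $a^\top x$ has a representation with coefficient $\ell_1$ norm at most $\sqrt2\|\Sigma^{1/2}a\|\le2\sqrt2\|Xa\|$. Hence
$$\|\Sigma^{1/2}u\|\le4\|Xu\|+144\sqrt{\ln p/n}\,|u|_*\le4(\|Xu\|+\mu|u|_*).$$
Since $\Sigma\succeq I/2$, item 2 follows.

By the chi-square tail bound, item 3 fails with probability at most $2pe^{-n\mu^2/8}$.

For the last two items, condition on $(X_j)_{j\ne i}$. The test vectors for node $i$ are then fixed and $\zeta_i$ is uniform on the sphere. Thus $P(|\zeta_i^\top z|>t)\le2e^{-nt^2/2}$ for any fixed $z$ with $\|z\|\le1$. Item 4 therefore fails with probability at most
$$2p\sum_{m\ge1}(5p)^mp^{-800\tau m}.$$
For item 5, apply the same bound with $t=\mu/\sqrt8$ to an orthonormal basis of each $\operatorname{span}(X_j,X_l)$ with $j,l\ne i$. The failure probability is at most $2p^{3-100\tau}$. This proves item 5 for 2-sparse $u$, and summing over a decomposition proves it in general.

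For $n\ge C\tau\ln p$, the failure probabilities total at most $\frac12p^{-\tau}$. ∎

Call node $i$ *light* if $36\mu^2\ell_i\le1$, and *heavy* otherwise. Denote the two sets by $\mathcal L$ and $\mathcal H$. By (2),
$$|\mathcal H|\le108\mu^2p .\tag{8}$$

**Lemma 3.** *On the event of Lemma 2, every node satisfies*
$$|v_i-1|\le3\mu\sqrt{\ell_i},\qquad\|e_i-\hat\beta_i\|\le6v_i .\tag{9}$$
*For every light node and every $J\not\ni i$ with $|J|\le k$,*
$$\|(\hat\beta_i-\beta_i)_J\|\le36\mu\sqrt{|J|}+96\mu\sqrt{\ell_i}.\tag{10}$$

*Proof.* Put $u=\hat\beta_i-\beta_i$, $P=P_i(\beta_i)$ and $\hat P=P_i(\hat\beta_i)$. Lemma 1 and item 1 give $P\le2\sqrt{\ell_i}$.

Let $w$ and $\hat w$ attain $P$ and $\hat P$. Then $u=\sum_{j,l\ne i}a_{jl}$, where $a_{jl}=w_l\hat\beta_{ij}e_j-\hat w_j\beta_{il}e_l$. The column $X_i$ cancels in the identity
$$Xa_{jl}=\hat w_j(w_lX_i-\beta_{il}X_l)-w_l(\hat w_jX_i-\hat\beta_{ij}X_j).$$
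Summing norms gives $|u|_{-i}\le P+\hat P$.

By item 4, $(\beta_i,\sigma_i)$ is feasible for (6), so
$$v_i=\hat\sigma_i+\mu\hat P\le\sigma_i+\mu P .$$
By item 5,
$$\hat\sigma_i\ge\zeta_i^\top(\xi_i-Xu)\ge\sigma_i-\tfrac\mu2(P+\hat P).$$
Together these give $\hat P\le3P$ and $|v_i-\sigma_i|\le\mu P$. With item 3, this proves the first bound in (9). It also gives $|u|_{-i}\le8\sqrt{\ell_i}$.

Next, $e_i-\hat\beta_i=\sum_j(\hat w_je_i-\hat\beta_{ij}e_j)$, so $|e_i-\hat\beta_i|_*\le\hat P$. Item 2 now gives the second bound in (9).

Let $i$ be light, so that $\sigma_i+\hat\sigma_i\le3$. For $b\in\mathcal N_{iJ}$, condition (4) and the feasibility of both $\beta_i$ and $\hat\beta_i$ give
$$|b^\top u|\le|z_b^\top Xu|+\mu|u|_{-i}\le3\mu\sqrt{|J|}+8\mu\sqrt{\ell_i}.$$
By (5), the supremum of $b^\top u$ over $\mathcal B_{iJ}$ is at most twice the right side.

By (4), $\mathcal B_i$ is the Minkowski sum of two sets. One is the projection of $\{X^\top z:\|z\|\le1\}$ onto $\mathbb R^{-i}$. The other is $\mu$ times the dual unit ball of $|\cdot|_{-i}$. Its support function at $y\in\mathbb R^{-i}$ is therefore
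$$\|Xy\|+\mu|y|_{-i}\ge\|y\|/6,$$
by item 2. So $\mathcal B_i$ contains the Euclidean ball of radius $1/6$ in $\mathbb R^{-i}$. The supremum above is thus at least $\|u_J\|/6$, which proves (10). ∎

We now prove (7), working on the event of Lemma 2. Put $u_i=\hat\beta_i-\beta_i$ and
$$\Phi=\mu^2p+\sum_{i\ne j}\min\{A_{ij}^2,\epsilon^2\}\le C\tau\kappa R_n(\Omega).$$
By (9), $v_i\ge1/6$ for every node, and $v_i\in[1/2,3/2]$ for light nodes.

*Large errors.* For light $i$, let $J_i=\{j:|u_{ij}|>\epsilon/6\}$. If $J_i$ had a subset $J$ of size $k$, then (10) and $\ell_i\le k\kappa$ would give
$$133\mu\sqrt{k\kappa}<\|(u_i)_J\|\le132\mu\sqrt{k\kappa}.$$
Hence $|J_i|<k$, and (10) applies to $J_i$. Substituting $\sqrt{|J_i|}\le6\|(u_i)_{J_i}\|/\epsilon$ into (10) gives $\|(u_i)_{J_i}\|\le192\mu\sqrt{\ell_i}$. By (2),
$$\sum_{i\in\mathcal L}\|(u_i)_{J_i}\|^2\le C\mu^2p .\tag{11}$$

*Shrinkage.* Define $A^\circ_{ij}=A_{ij}\min\{v_j/v_i,v_i/v_j\}$. The operator norm is monotone on non-negative matrices, so $A^\circ\in\mathcal K$. For distinct light $i,j$,
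$$\delta_{ij}:=|\tilde A_{ij}-A^\circ_{ij}|\le3\max\{|u_{ij}|,|u_{ji}|\}.$$
The rule in Step 3 sends $[0,\epsilon]$ to zero and moves every value by at most $\epsilon$. There are three cases.

- If $\delta_{ij}\le\epsilon/2$ and $A^\circ_{ij}\le\epsilon/2$, then $B_{ij}=0$ and $|B_{ij}-A^\circ_{ij}|\le\min\{A_{ij},\epsilon\}$.
- If $\delta_{ij}\le\epsilon/2<A^\circ_{ij}$, then $|B_{ij}-A^\circ_{ij}|\le3\epsilon/2\le3\min\{A_{ij},\epsilon\}$.
- If $\delta_{ij}>\epsilon/2$, then $|B_{ij}-A^\circ_{ij}|\le3\delta_{ij}\le9\max\{|u_{ij}|,|u_{ji}|\}$. This maximum exceeds $\epsilon/6$, so it is counted in (11).

Summing over pairs gives
$$\|(B-A^\circ)_{\mathcal{LL}}\|_F^2\le C\Phi .\tag{12}$$

*Projection.* For heavy $i$ and light $j$, we have $B_{ij}\le\frac32\hat\beta_{ij}/v_i$. By (9), $\|B_{\mathcal{HL}}\|_F^2\le81|\mathcal H|$.

The block diagonal matrix with blocks $A^\circ_{\mathcal{LL}}$ and $\hat A_{\mathcal{HH}}$ lies in $\mathcal K$. It is therefore no closer to $B$ than $\hat A$ is. Cancelling the common $\mathcal{HH}$ term gives
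$$\|(\hat A-B)_{\mathcal{LL}}\|_F^2\le\|(A^\circ-B)_{\mathcal{LL}}\|_F^2+162|\mathcal H| .$$
By (8), (12) and the triangle inequality, $\|(\hat A-A^\circ)_{\mathcal{LL}}\|_F^2\le C\Phi$.

*Rescaling.* For light $i,j$, including $i=j$, the definitions give
$$|\hat\Omega_{ij}-\Omega_{ij}|\le4|\hat A_{ij}-A^\circ_{ij}|+C|\Omega_{ij}|\big(|v_i-1|+|v_j-1|\big).$$
Each row of $I-A$ or $I-\hat A$ has squared norm at most 2. By (9) and (2), the light block therefore contributes at most
$$C\Phi+C\sum_{i\in\mathcal L}(v_i-1)^2\le C\Phi$$
to the loss.

Since all $v_i\ge1/6$, every row of $\hat\Omega-\Omega$ has norm at most $37\sqrt2$. The heavy rows and columns thus contribute at most $C|\mathcal H|\le C\Phi$. This proves (7) for $\Omega\succ0$, with failure probability at most $\frac12p^{-\tau}$.

*Singular models.* Here $n$ denotes the original sample size. The variable $\mathbf 1_S^\top x$ vanishes identically if $\mathbf 1_S\in\ker\Omega$, and is almost surely nonzero otherwise. The kernel is spanned by the indicators of the Laplacian components. So Step 0 almost surely finds exactly those components.

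On such a component $\mathcal C$, the differences $(x_j-x_o)_{j\ne o}$ have as precision matrix the Laplacian block with row and column $o$ deleted. Given the discarded data, the modified samples are therefore i.i.d. Gaussian with precision matrix
$$\Omega^\sharp=\Omega+\sum_{\mathcal C}\frac{e_oe_o^\top}{n\hat S_o}\succ0 .$$

On $\mathcal C$, the entries of $\Omega h$ are non-negative and sum to zero. They all vanish, so $h$ is constant there. The same $h$ is admissible for $\Omega^\sharp$, and differences within $\mathcal C$ are unchanged. Hence the $\ell_i$ are unchanged, which also proves (2) for singular models.

By Cauchy–Schwarz,
$$\Omega_{oo}\Sigma_{oo}\ge[\Omega^{1/2}\Sigma^{1/2}]_{oo}^2=(1-1/|\mathcal C|)^2\ge1/4 .$$
Except with probability $pe^{-cn}$, all $\hat S_o\ge\Sigma_{oo}/2$. Grounding then increases each diagonal entry by a factor of at most $1+8/n$. Consequently,
$$R_n(\Omega^\sharp)\le R_n(\Omega),\qquad\operatorname{err}(\hat\Omega,\Omega)\le C\operatorname{err}(\hat\Omega,\Omega^\sharp)+Cp/n^2 .$$
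Applying the positive definite case to the $\lceil n/2\rceil$ retained samples completes the proof of (7). ∎

## Appendix B: Proof of Theorem 2

Property 1 is (7) with $k=1$.

For the other two properties, first suppose $\Omega\succ0$. The sample size condition makes every node light. Since $|J_i|<k=1$, all the sets $J_i$ are empty. Hence $|\tilde A_{ij}-A^\circ_{ij}|\le\epsilon/2$ for all pairs.

If $A_{ij}=0$, then $B_{ij}=0$. If $A_{ij}>9\epsilon/2$, then $A^\circ_{ij}\ge A_{ij}/3>3\epsilon/2$, so $B_{ij}>0$. This proves property 3.

The entrywise minimum of $\hat A$ and $B$ lies in $\mathcal K$ and is at least as close to $B$ as $\hat A$ is. By uniqueness of the projection, $\hat A\le B$ entrywise. This proves property 2.

In the singular case, grounding preserves the edge set and reduces each $\rho_{ij}$ by a factor of at most $1+8/n$. The same conclusions follow. ∎

## Appendix C: Proof of Theorem 3

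For $\Omega,\Omega'\succeq I/2$ and $\Delta=\Omega-\Omega'$, the Kullback–Leibler divergence between the corresponding Gaussians satisfies
$$\mathrm{KL}\le\tfrac12\operatorname{tr}(\Delta\Omega^{-1}\Delta\Omega'^{-1})\le2\|\Delta\|_F^2 .\tag{13}$$

(a) Put $m=\lfloor p/(2d)\rfloor$ and $N=d^2m\ge pd/4$. A $d\times d$ array of $m\times m$ permutation matrices defines a $d$-regular bipartite graph, which we pad with isolated nodes.

View each array as a word of length $N$ over $\{1,\dots,m\}$. There are at least $(m/e)^N$ arrays. A Hamming ball of radius $N/2$ contains at most $2^Nm^{N/2}$ words. For $p\ge C$, we can therefore choose at least $(\sqrt m/(2e))^N\ge p^{N/5}$ arrays at mutual distance at least $N/2$.

For each chosen graph, with adjacency matrix $G$, let $\Omega=I-aG$ with $a=\frac1{20}\sqrt{\ln p/n}$. Then $\Omega\succeq I/2$ and $R_n(\Omega)\le r$. Pairwise squared Frobenius distances lie in $[2a^2N,4a^2N]$. By (13), the divergences for $n$ samples are at most $N\ln p/50$. Fano's inequality gives, for some member of the family, $\operatorname{err}\ge a^2N/2\ge cr$ with probability at least $1/2$.

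(b) Consider the full-rank matrices $F\in\mathbb R^{p\times n}$ whose column-space projector has all diagonal entries below $1/2$. They form an open set. It is nonempty, since one can stack three copies of $I_n$ and pad with zeros. Draw $F$ from any density on this set, and let
$$\Sigma=\sigma^2I+M^2FF^\top,\qquad\sigma\in\{1,2\}.$$
Then $\Omega=\sigma^{-2}(I-Q)$, where $Q$ lies between zero and the projector in the semi-definite order. Thus $\sigma^2\Omega_{ii}\in[1/2,1]$ and
$$R_n(\Omega)\le p\ln p/n+4\|Q\|_F^2\le p\ln p/n+4n\le5p\ln p/n .$$

The data matrix divided by $M$ has the law of $FG+(\sigma/M)G'$, where $G$ ($n\times n$) and $G'$ ($p\times n$) are independent standard Gaussian matrices. The matrix $FG$ has a density, because $G$ is almost surely invertible. Translation is continuous in $L^1$. Hence, for large $M$, the mixture laws for $\sigma=1$ and $\sigma=2$ are within total variation distance $1/3$.

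If at least half of the $\hat\Omega_{ii}$ are at least $3/8$, the loss under $\sigma=2$ is at least $p/8$. Otherwise the loss under $\sigma=1$ is at least $p/32$. One of these two events has probability at least $1/3$ under the corresponding mixture, and hence for some fixed $F$. ∎

## Appendix D: Proof of Theorem 4

Suppose such an estimator exists. We construct a test for the planted problem with
$$q=g^5,\qquad m=g^2,\qquad N=g^{40},\qquad d=g^{16}.$$
Put $G=g^{27}$, $\gamma=1/(32q)$, $a=\sqrt{\gamma/d}$ and $\nu=g^{-1/2}$.

*A random model.* Take disjoint node sets $H_1,\dots,H_G$ of size $q$ and a node set $Z$ of size $N$. Independently for each $\alpha$, choose uniform subsets $S_\alpha\subset H_\alpha$ and $T_\alpha\subset Z$ of sizes $m$ and $d$. Let $\Theta=I-E$, where $E$ is symmetric with blocks
$$E_{H_\alpha H_\alpha}=\gamma(\mathbf 1\mathbf 1^\top-\mathbf 1_{S_\alpha}\mathbf 1_{S_\alpha}^\top),\qquad E_{H_\alpha Z}=a\mathbf 1_{S_\alpha}\mathbf 1_{T_\alpha}^\top,$$
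and is zero elsewhere.

A node of $Z$ lies in $Gd/N=g^3$ of the sets $T_\alpha$ on average. By Chernoff's bound, with probability $1-o(1)$ none lies in more than $2g^3$. We work on this event.

The block of $E$ between $\bigcup_\alpha H_\alpha$ and $Z$ has row sums at most $ad$ and column sums at most $2amg^3$. Its norm is therefore at most $\sqrt{2\gamma q}=1/4$. Hence $\|E\|\le1/32+1/4$ and $\Theta\succeq I/2$.

For each $z\in Z$, append a twin variable $x_{z'}=x_z+g^{-2}\varepsilon_z$, with independent standard normal $\varepsilon_z$. The resulting precision matrix $\Omega$ is $\Theta$, padded with zeros, plus $g^4\sum_z(e_z-e_{z'})(e_z-e_{z'})^\top$. It is positive definite and lies in $\mathcal M_p$.

There are $O(g^{40})$ entries on the diagonal, within the groups $H_\alpha$, or between twins. Each of the other $2Gmd$ nonzero entries has $\rho_{ij}^2\le a^2g^{-4}$. Therefore
$$R_n(\Omega)=O(g^{20}\ln g).$$

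*Decoding a random group.* Given $n$ samples from this model, the estimator has loss $O(g^{20.8}\ln g)$ with probability $1-o(1)$. Choose $\alpha_0$ uniformly and independently, and write $H,S,T$ for its three sets. The diagonal entries of $\Omega$ on the groups are at most one. By Markov's inequality,
$$\|(\hat\Omega-\Omega)_{HH}\|_F^2=O_P(g^{-6.2}\ln g)=o_P(m^2\gamma^2).$$
An off-diagonal entry of $\Omega_{HH}$ is $0$ on $S\times S$ and $-\gamma$ elsewhere. Rounding at $-\gamma/2$ thus misclassifies $o_P(m^2)$ pairs.

Let $\hat S$ consist of the $i\in H$ with $\hat\Omega_{ij}>-\gamma/2$ for at least $m/2$ other nodes $j\in H$. Each misclassified node accounts for at least $m/2-1$ misclassified pairs, so
$$|\hat S\triangle S|=o_P(m).\tag{14}$$

It remains to simulate these samples from the input graph, with its planted sets in the roles of $S$ and $T$.

*Gaussianization.* This step follows [27], [28]. Let $Q_1$ be $\mathcal N(\sqrt2\nu,1)$ conditioned on the set where its likelihood ratio to $\mathcal N(0,1)$ is at most $3/2$. The discarded mass is at most $e^{-cg}$. For large $g$, $Q_0=2\mathcal N(0,1)-Q_1$ is a probability law, and both laws can be sampled by rejection.

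Replace each edge by a draw from $Q_1$ and each non-edge by a draw from $Q_0$. Then add and subtract an independent standard Gaussian matrix, and divide by $\sqrt2$. This gives two $q\times N$ matrices $Y',Y''$. Up to total variation $o(1)$, and given $S,T$, their entries are independent unit-variance Gaussians. Both have mean $\nu\mathbf 1_S\mathbf 1_T^\top$ in the planted case and mean zero otherwise.

*Simulation.* Draw $\alpha_0$ and the sets $S_\alpha,T_\alpha$ for $\alpha\ne\alpha_0$. Let $V$ be the set of nodes of $\Theta$ outside $H$. The matrix $K=\Theta_{VV}$ is now known, and $K\succeq I/2$. Under $\Theta$,
$$x_V\mid x_H\sim\mathcal N\big(aK^{-1}\mathbf 1_T\mathbf 1_S^\top x_H,\ K^{-1}\big).\tag{15}$$
By the Schur complement formula, $x_H$ has precision matrix $K_0-\eta\mathbf 1_S\mathbf 1_S^\top\succeq I/2$, where
$$K_0=I-\gamma\mathbf 1\mathbf 1^\top,\qquad\eta=a^2\mathbf 1_T^\top(K^{-1}-I)\mathbf 1_T .$$
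We have $K^{-1}-I=E_{VV}+E_{VV}K^{-1}E_{VV}$ and $E_{ZZ}=0$. Hence
$$0\le\eta\le2a^2\|E_{VV}\mathbf 1_T\|^2=2a^4m\sum_{\alpha\ne\alpha_0}|T\cap T_\alpha|^2 .$$
Each intersection size has second moment at most $2d^2/N$. The right side therefore has mean at most $4\gamma^2mG/N=O(g^{-21})$. By (13) and Pinsker's inequality, replacing $\eta$ by zero changes the law of $n$ samples by at most $\sqrt n\,m\eta$ in total variation. On average this is $O(g^{-9})$.

Accordingly, draw $U\in\mathbb R^{n\times q}$ with i.i.d. $\mathcal N(0,K_0^{-1})$ rows as the samples of $x_H$. With probability $1-o(1)$, $\|U\|^2\le4n$. Pad $Y'$ with independent standard Gaussian columns so that its columns are indexed by $V$, and form
$$(a/\nu)\,UY'K^{-1/2}.$$
Given $U$ and all the sets, this matrix is Gaussian. Its mean is $aU\mathbf 1_S\mathbf 1_T^\top K^{-1/2}$ and its covariance is
$$(a/\nu)^2(UU^\top)\otimes K^{-1}\preceq8na^2\nu^{-2}I=I/4 .$$
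This covariance is known. Add independent Gaussian noise to raise it to the identity, and multiply on the right by $K^{-1/2}$. The resulting rows have exactly the conditional law (15). Append the twins and run the estimator. The simulated experiment is within total variation $o(1)$ of the model above, so (14) holds in the planted case.

*The test.* Answer "not planted" if $K\not\succeq I/2$, if $\|U\|^2>4n$, if the estimator exceeds its time bound, or if $\hat S$ is empty. Otherwise answer "planted" exactly when
$$\max_{z\in Z}\ |\hat S|^{-1/2}\sum_{i\in\hat S}Y''_{iz}\ge g^{1/4}.$$
The noise in $Y''$ is independent of $\hat S$. Without planting, the $N$ statistics are standard normal, so the error probability is at most $Ne^{-\sqrt g/2}\to0$. With planting, (14) shows that the statistic for any $z\in T$ has unit variance and conditional mean $(1-o_P(1))\sqrt g$. Both error probabilities tend to zero, and the test runs in polynomial time. This contradicts the conjecture. ∎

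## References

[1] J. K. Tugnait, "Sparse graph learning under Laplacian-related constraints," arXiv:2111.08161, 2021.

[2] M. Slawski and M. Hein, "Estimation of positive definite M-matrices and structure learning for attractive Gaussian Markov random fields," *Linear Algebra Appl.*, 2015.

[3] S. Lauritzen, C. Uhler and P. Zwiernik, "Maximum likelihood estimation in Gaussian models under total positivity," *Ann. Statist.*, 2019.

[4] H. E. Egilmez, E. Pavez and A. Ortega, "Graph learning from data under Laplacian and structural constraints," *IEEE J. Sel. Topics Signal Process.*, 2017.

[5] D. L. Donoho and I. M. Johnstone, "Ideal spatial adaptation by wavelet shrinkage," *Biometrika*, 1994.

[6] R. M. Foster, "The average impedance of an electrical network," in *Reissner Anniversary Volume*, 1949.

[7] A. J. Rothman, P. J. Bickel, E. Levina and J. Zhu, "Sparse permutation invariant covariance estimation," *Electron. J. Stat.*, 2008.

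[8] J. Ying, J. V. de M. Cardoso and D. P. Palomar, "Adaptive estimation of graphical models under total positivity," *ICML*, 2023; arXiv:2210.15471.

[9] J. Ying, J. V. de M. Cardoso and D. P. Palomar, "Nonconvex sparse graph learning under Laplacian constrained graphical model," *NeurIPS*, 2020.

[10] J. Ying, J. V. de M. Cardoso and D. P. Palomar, "Minimax estimation of Laplacian constrained precision matrices," *AISTATS*, 2021.

[11] T. T. Cai, W. Liu and H. H. Zhou, "Estimating sparse precision matrix: Optimal rates of convergence and adaptive estimation," *Ann. Statist.*, 2016.

[12] Z. Ren, T. Sun, C.-H. Zhang and H. H. Zhou, "Asymptotic normality and optimalities in estimation of large Gaussian graphical models," *Ann. Statist.*, 2015.

[13] E. Candès and T. Tao, "The Dantzig selector: Statistical estimation when p is much larger than n," *Ann. Statist.*, 2007.

[14] J. Kelner, F. Koehler, R. Meka and A. Moitra, "Learning some popular Gaussian graphical models without condition number bounds," *NeurIPS*, 2020; arXiv:1905.01282.

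[15] J. A. Soloff, A. Guntuboyina and M. I. Jordan, "Covariance estimation with nonnegative partial correlations," arXiv:2007.15252, 2020.

[16] E. Pavez, "Laplacian constrained precision matrix estimation: Existence and high dimensional consistency," *AISTATS*, 2022; arXiv:2111.00590.

[17] I. Echave-Sustaeta Rodríguez, A. Abiad and F. Röttger, "Learning Gaussian graphical models under total positivity via spectral graph sparsification," arXiv:2605.17154, 2026.

[18] C.-H. Zhang and S. S. Zhang, "Confidence intervals for low dimensional parameters in high dimensional linear models," *J. R. Stat. Soc. B*, 2014.

[19] A. Javanmard and A. Montanari, "Confidence intervals and hypothesis testing for high-dimensional regression," *J. Mach. Learn. Res.*, 2014.

[20] S. Athey, G. W. Imbens and S. Wager, "Approximate residual balancing: Debiased inference of average treatment effects in high dimensions," *J. R. Stat. Soc. B*, 2018.

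[21] A. Juditsky and A. Nemirovski, "On polyhedral estimation of signals via indirect observations," *Electron. J. Stat.*, 2020.

[22] A. Belloni, V. Chernozhukov and L. Wang, "Square-root lasso: Pivotal recovery of sparse signals via conic programming," *Biometrika*, 2011.

[23] E. Gautier and A. B. Tsybakov, "Pivotal estimation in high-dimensional regression via linear programming," in *Empirical Inference*, Springer, 2013.

[24] E. J. Candès, M. B. Wakin and S. P. Boyd, "Enhancing sparsity by reweighted ℓ1 minimization," *J. Fourier Anal. Appl.*, 2008.

[25] M. Brennan and G. Bresler, "Reducibility and statistical-computational gaps from secret leakage," arXiv:2005.08099, 2020.

[26] G. Raskutti, M. J. Wainwright and B. Yu, "Restricted eigenvalue properties for correlated Gaussian designs," *J. Mach. Learn. Res.*, vol. 11, pp. 2241–2259, 2010.

[27] Z. Ma and Y. Wu, "Computational barriers in minimax submatrix detection," *Ann. Statist.*, 2015.

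[28] M. Brennan, G. Bresler and W. Huleihel, "Reducibility and computational lower bounds for problems with planted sparse structure," *COLT*, 2018.
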